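# A Sharp Width Scaling Law for 1-Bit Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with 1-bit weights improve as they grow, and a scaling law should say how fast. Daliri, Song and Yang [DSY24] studied a two-layer 1-bit ReLU network trained with the straight-through estimator. They stated that width $m$ of order $\epsilon^{-4}$ gives training loss $\epsilon$ whenever the tangent kernel is positive definite. We show that this hypothesis is insufficient, and we determine the correct exponent under a repaired one.

With the same network, initialization and update rule, the loss falls geometrically to $\widetilde O(1/m)$, so width $\widetilde O(1/\epsilon)$ suffices. This requires a suitable constant learning rate and a regularity condition on the inputs that does not involve $m$ or $\epsilon$. Every set of distinct inputs satisfies the condition after a fixed encoding, and the bound then holds at all times. A lower bound of order $1/m$ shows that the exponent is optimal. The main new ingredient is that a learning rate just below the stability threshold ends all sign flips that alter an activation pattern, apart from a negligible set.

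## 1 Introduction

The cost of running a large language model is driven largely by storing and multiplying its weights. Restricting the weights to one or two bits reduces both costs. Experiments show that such models can be trained from scratch and keep improving with size [WMD+23, MWM+24]. Training uses the straight-through estimator (STE) [BLC13, CBD15]: the forward pass uses the signs of real latent weights, and the backward pass ignores the rounding.

Daliri, Song and Yang [DSY24] proposed a theory of this scaling for two-layer networks. Their main result, Theorem 4.2, concerns $n$ unit inputs in $\mathbb R^d$ whose tangent kernel has least eigenvalue $\lambda>0$. It states that width
$$m=\Omega\big(\lambda^{-8}n^{12}d^8/(\delta\epsilon)^4\big)$$
gives loss at most $\epsilon$ with probability $1-\delta$. This corresponds to a loss of order $m^{-1/4}$. That statement is false without a further hypothesis. In Section 5.1 we give four inputs with a positive definite kernel on which every choice of weights, at every width, has loss at least $1/2$.

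In Section 4 we supply a sufficient hypothesis and improve the rate from $m^{-1/4}$ to $m^{-1}\log^2m$. The input dimension stays fixed as $m$ grows. The hypothesis can be enforced on any set of distinct inputs by shifting and repeating coordinates.

In Section 5.2 we prove that the loss can stay above a constant multiple of $1/m$ forever, even with adaptively chosen learning rates up to the one we use. The worst-case width exponent is therefore exactly one.

The main difficulty is that one sign flip can switch a ReLU gate, which changes the velocity of the weight that just flipped. Such weights can be pushed toward their threshold from both sides, so their positions cannot be treated as evenly spread. We use the overshoot caused by a large learning rate to move them away from the threshold for good.

## 2 Related Work

**Theory of straight-through training.** Jeong, Xin and Yin [JXY25] analyze the recovery of planted binary weights from Gaussian inputs. Zhang, Yin and Wang [ZYW22] derive a tangent kernel under stochastic rounding, after a fixed expansion of the input to infinite dimension. Eamaz [Eam-b] obtains zero loss for real weights with rounded activations and targets on the grid. For quantized weights, that work bounds the average excess loss in terms of the grid spacing. It lists the $\epsilon^{-4}$ width of [DSY24] among the closest earlier results, and we know of no better rate for this model. Weight oscillation at thresholds is studied in [NFBB22].

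**Threshold kernels.** The closest method is that of Eamaz [Eam-a], who expresses predictions through a cumulative training signal and computes a kernel by counting threshold crossings. We use the same viewpoint. That work treats three-layer networks with cross-entropy loss and no activation gate in the backward pass, with a response error of order $m^{-1/16}$. It also shows that a positive definite gradient Gram matrix does not guarantee success in that model. Our counterexample is instead a failure of representation, in the spirit of [YGRC21].

**Neural tangent kernel.** We work in the lazy regime of [JGH18], and we count weights near a threshold by Gaussian anti-concentration as in [DZPS19]. Learning rates near the stability threshold were brought to attention by [CKL+21]. We have not seen them used to freeze activation patterns.

## 3 Preliminary

This section recalls the quantizer (Section 3.1) and the training problem (Section 3.2), with the normalizations of the appendix of [DSY24]. Section 3.3 states our condition on the inputs. Vector norms are Euclidean unless marked, $\odot$ is the entrywise product, and $C,c>0$ denote absolute constants.

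### 3.1 Quantization

For $w\in\mathbb R^d$, let $\bar w$ be the mean of its entries, $z=w-\bar w\mathbf 1$, and $\rho(z)=\|z\|/\sqrt d$. With $\operatorname{sgn}0=1$, the dequantized weight is
$$Q(w)=\rho(z)\operatorname{sgn}z+\bar w\mathbf 1 .$$

### 3.2 Problem Setup

**Data points.** The training set is $\{(x_i,y_i)\}_{i=1}^n$ with $\|x_i\|=1$ and $|y_i|\le1$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$ and columns $X_k$.

**Model.** For $\kappa\in(0,1]$,
$$f(x,W,a)=\frac{\kappa}{\sqrt m}\sum_{r=1}^m a_r\,\mathsf{ReLU}\big(\langle Q(w_r),x\rangle\big).$$
The vectors $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent. The $a_r$ are not trained.

**Training.** Let $\mathsf F_i(t)=f(x_i,W(t),a)$, $e_t=\mathsf F(t)-y$ and $\mathsf L(t)=\frac12\|e_t\|^2$. The STE update is
$$w_r(t+1)=w_r(t)-\frac{\eta\kappa a_r}{\sqrt m}\sum_{i=1}^n e_{t,i}\,\mathbf 1\{\langle Q(w_r(t)),x_i\rangle\ge0\}\,x_i. \tag{1}$$
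We call the indicators in (1) *gates*. The kernel of [DSY24] is $H^*=\frac{\kappa^2}{m}\sum_rD_rXX^\top D_r$, where $D_r$ is the diagonal matrix of initial gates of neuron $r$.

### 3.3 The Classic Kernel and Regular Inputs

Let $K$ be $\sqrt{2/\pi}$ times the classic ReLU tangent kernel:
$$K_{ij}=\sqrt{2/\pi}\;\langle x_i,x_j\rangle\,\frac{\pi-\arccos\langle x_i,x_j\rangle}{2\pi}.$$
Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, with $\lambda_2:=0$ if $n=1$. Let $\phi$ be a unit top eigenvector. Define
$$\beta=\min_{k,S}\ \frac{1}{\|X_k\|}\min\Big\{\Big|\sum_{i\in S}\phi_ix_{ik}\Big|,\ \Big|\sum_{i\in S}\phi_i|x_{ik}|\Big|\Big\},$$
where $k\in[d]$ and $S$ is a nonempty subset of $\{i:x_{ik}\ne0\}$.

**Definition 3.1.** Let $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a large absolute constant. The inputs are *$\Lambda$-regular* if they are centered, meaning $\langle x_i,\mathbf 1\rangle=0$, and:

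- Part 1 (nondegeneracy). $n\le\Lambda$ and $\min\{\lambda_n,\ \lambda_1-\lambda_2,\ \beta\}\ge1/\Lambda$.
- Part 2 (small entries). $|x_{ik}|\le\Lambda^{-100}$ for all $i,k$.

The inputs are *aligned* if they all lie in the same open orthant.

For aligned inputs, $K$ has positive entries. The Perron–Frobenius theorem then gives $\lambda_1>\lambda_2$ and a positive $\phi$, and hence $\beta>0$.

## 4 Kernel Behavior and Training Convergence

Section 4.1 describes the two steps of the analysis. Section 4.2 states the convergence guarantee.

### 4.1 Kernel Behavior

Take $\kappa=1$ for this discussion, and let $u_t=-\eta\sum_{s<t}e_s$ be the cumulative signal. For fixed data, about $\sqrt m$ latent coordinates start close enough to zero to flip. Each flip moves the output by about $m^{-1/2}$, so flips act at leading order.

**Lemma 4.1** (Response of the network, informal version of Lemma B.1). *While the latent weights stay near initialization,*
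$$\mathsf F(t)=\mathsf F(0)+\Gamma(u_t)+\Psi_t+\widetilde O(m^{-1/2}).$$
*The map $\Gamma$ is fixed at initialization. Its increments match those of $K$ up to a small relative error and an additive $\widetilde O(m^{-1/2})$. The term $\Psi_t$ collects flips that change a gate.*

The term $\Psi_t$ depends on the whole history. Our bound on it is small but does not decay with $m$. The next lemma makes this harmless.

**Lemma 4.2** (Freezing, informal version of Lemma C.2). *If $\eta$ is slightly below $2/\lambda_1$, then $\Psi_t$ stops changing after a number of steps independent of $m$. For aligned inputs, every gate in the network stops changing.*

*Proof sketch.* At this learning rate, $u_t$ swings back and forth along $\phi$ with slowly shrinking amplitude. A coordinate whose flip changes a gate moves at different velocities on the two sides of zero. It therefore drifts until one swing fails to carry it across. All later swings are shorter, so it never crosses again. The complete proof is in Appendix C. ∎

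### 4.2 Training Convergence

**Theorem 4.3** (Training convergence guarantee). *Suppose that:*

- *the inputs are $\Lambda$-regular and $\kappa\ge1/\Lambda$;*
- *$m\ge d^2$;*
- *$\eta=(2-\Lambda^{-3})/(\kappa^2\lambda_1)$.*

*Then, for any labels, with probability at least $1-1/\Lambda$ we have $\mathsf L(0)\le\Lambda^4/2$ and*
$$\mathsf L(t)\le72\,e^{-t/\Lambda^3}\,\mathsf L(0)+\Lambda^{61}\,\frac{d\log^2m}{m}\tag{2}$$
*for all $t\le m^{1/6}$. If the inputs are also aligned, (2) holds for all $t\ge0$.*

*Proof sketch.* Once $\Psi_t$ is constant, it cancels from $e_{t+1}-e_t$. The residual then contracts at every step, up to an additive $\widetilde O(m^{-1/2})$. The complete proof is in Appendix D. ∎

Regularity forces $d\ge\Lambda^{200}$, so $\Lambda^{61}\le d^{1/3}$. Hence loss $\epsilon\in(0,1)$ is reached with
$$m=\widetilde O\big(d^2+d^{4/3}/\epsilon\big),\qquad T=\big\lceil\Lambda^3\log(72\Lambda^4/\epsilon)\big\rceil .$$

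**Arbitrary data.** For a unit vector $\tilde x\in\mathbb R^{d_0}$, put $v=(\tilde x+2\cdot\mathbf 1,\,3)\in[1,3]^{d_0+1}$. Let $\mathsf{Enc}(\tilde x)$ consist of $\lceil\Lambda^{200}\rceil$ copies of $(v,-v)$, scaled to unit length.

**Corollary 4.4.** *Let $\tilde x_1,\dots,\tilde x_n\in\mathbb R^{d_0}$ be unit vectors at pairwise distance at least $\Delta\in(0,1]$. Let $\delta\in(0,1)$ and $\Lambda=Cnd_0/(\Delta\kappa\delta)$. Then the inputs $\mathsf{Enc}(\tilde x_i)$ are $\Lambda$-regular and aligned. With $m$ and $\eta$ as in Theorem 4.3, (2) holds for all $t\ge0$ with probability at least $1-\delta$.*

The proof is in Appendix E. The encoding does not depend on the labels, on $m$ or on $\epsilon$.

**Scaling law for 1-bit neural networks.** With $\mathsf N=md$ parameters, (2) gives
$$\mathsf L(T)\le C\max\Big\{\frac{\Lambda^{61}d^2\log^2\mathsf N}{\mathsf N},\ \Lambda^4e^{-T/\Lambda^3}\Big\}.$$
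This replaces the power $\mathsf N^{-1/4}$ of [DSY24, Proposition 4.3] by $\mathsf N^{-1}$.

**Scope.** The powers of $\Lambda$ are not optimized and are far from practical. Our learning rate is close to the stability threshold, whereas [DSY24] prescribes a small one. We do not prove the upper bound for small learning rates.

## 5 Limits of Scaling

We now show that an extra hypothesis is needed (Section 5.1) and that the exponent of $m$ cannot be improved (Section 5.2).

### 5.1 A Positive Definite Kernel Is Not Enough

**Theorem 5.1.** *For every odd $d\ge5$ there are four centered unit inputs, with entries at most $2/\sqrt d$ in absolute value, and labels in $\{\pm1\}$ such that:*

- *Part 1. The loss is at least $1/2$ for every $m$, $W$ and $a$.*
- *Part 2. $\lambda_{\min}(H^*)\ge c\kappa^2d^{-2}$ with probability tending to one as $m\to\infty$.*

*Proof.* Write $d=2d'+1$. Let $v=(\mathbf 1_{d'},-\mathbf 1_{d'},0)$, $v'=(1,-1,0,\dots,0)$ and $x(\xi)=(v+\xi v')/\|v+\xi v'\|$. Take $\xi=-\frac23,-\frac13,\frac13,\frac23$ and $y=(1,-1,1,-1)$.

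**Proof of Part 1.** Every sign vector $s$ has $\langle s,v\rangle\in2\mathbb Z$ and $\langle s,v'\rangle\in\{0,\pm2\}$. So $\psi(\xi)=\|v+\xi v'\|\,f(x(\xi),W,a)$ is affine on $[-1,0]$ and on $[0,1]$. Extrapolating to $\xi=0$ from both sides gives
$$\psi(-\tfrac23)-2\psi(-\tfrac13)+2\psi(\tfrac13)-\psi(\tfrac23)=0 .$$
Thus $\langle b,\mathsf F\rangle=0$ for a vector $b$ with the same signs as $y$. Hence $\|\mathsf F-y\|\ge\|b\|_1/\|b\|\ge1$.

**Proof of Part 2.** Let $s$ be the initial sign vector of one neuron, and let $\mathcal E=\{\langle s,v\rangle=0,\ s_1=1,\ s_2=-1\}$. On $\mathcal E$ the gates are $(0,0,1,1)$. On the equally likely event with $-s$ in place of $s$, they are $(1,1,0,0)$. Therefore
$$\mathbb EH^*\succeq\kappa^2\Pr[\mathcal E]\,\big(1-\langle x(\tfrac13),x(\tfrac23)\rangle\big)I\succeq c\kappa^2\Pr[\mathcal E]\,d^{-1}I .$$
By the law of large numbers, it suffices to show $\Pr[\mathcal E]\ge c/d$. Every nonconstant sign vector has positive probability, so we may assume $d$ is large.

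The signs have mean zero, and are exchangeable and negatively correlated. By Chebyshev's inequality, the number of plus signs lies in $[d/4,3d/4]$ with probability at least $1-4/d$. Condition on such a number.

With probability at least $1/4$, the first $2d'$ coordinates then contain an even number of plus signs. An equal split between the two halves is the most likely split, so it has probability at least $1/d$. Given that split, $(s_1,s_2)=(1,-1)$ has probability at least $c$. ∎

By Lemma E.1, these inputs satisfy Part 1 of Definition 3.1 with $\Lambda=C\sqrt d$. So Part 2 of that definition cannot be dropped, and its exponent $100$ cannot be lowered below $1$.

### 5.2 The Width Exponent Is Optimal

**Theorem 5.2.** *Let $\Lambda\ge\Lambda_0$, let $d\ge\Lambda^{200}$ be even, and let $n=\kappa=1$. Let $x\in\{\pm d^{-1/2}\}^d$ be centered, and let $y$ be uniform on $[-1,1]$. For all sufficiently large $m$, the following holds with probability at least $0.9$ over $y$ and the initialization. For every sequence of learning rates $0<\eta_t\le(2-\Lambda^{-3})/\lambda_1$,*
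$$\mathsf L(t)\ge\frac1{2d^3m}\qquad\text{for all }t\ge0 .$$

This input is $\Lambda$-regular and aligned, and the encoding of $\tilde x=1\in\mathbb R$ has this form. So Theorem 4.3 and Corollary 4.4 are both sharp in $m$ up to the factor $\log^2m$.

*Proof sketch.* Every output that training can reach lies in the range of one of a few staircase-like functions. Their jumps have size of order $m^{-1/2}$, and most labels fall inside a jump of each of them. The complete proof is in Appendix F. ∎

## 6 Conclusion

A positive definite tangent kernel does not make a 1-bit network trainable. For regular inputs, and for all distinct inputs after a fixed encoding, straight-through training reaches loss $\widetilde O(1/m)$, and this exponent is optimal. It remains open whether small learning rates achieve the same rate, and what the best dependence on $n$ and $d$ is.

# Appendix

**Roadmap.** Appendix A fixes notation and proves the Gaussian estimates. Appendix B classifies the sign flips and derives the kernel. Appendix C proves freezing, and Appendix D completes Theorem 4.3. Appendix E treats the encoding, and Appendix F proves the lower bound.

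## A Preliminary

### A.1 Notation

In Appendices A–D the inputs are $\Lambda$-regular and $m\ge d^2$. We take $\Lambda_0$ large enough to absorb absolute constants.

Dividing $f$ and $y$ by $\kappa$ and multiplying $\eta$ by $\kappa^2$ preserves the iterates and multiplies the loss by $\kappa^{-2}\ge1$. We therefore assume $\kappa=1$ and $|y_i|\le\Lambda$. Set
$$\theta=\Lambda^{-3},\quad q=1-\theta,\quad\tau=\lceil\Lambda^3\rceil,\quad U=\Lambda^7,\quad\gamma=\Lambda^{-25},\quad\nu=\Lambda^{27}\sqrt{d/m}\,\log m .$$
Then $|x_{ik}|\le\gamma^4$, $d^{-1/2}\le\gamma^4$, $m\ge\Lambda^{400}$ and $\nu\le m^{-1/6}\le\Lambda^{-66}$.

Let $z_r(t)$ be the centered latent weight, and write $z_r=z_r(0)$. Define $g(z)\in\{0,1\}^n$ and $h(z)\in\mathbb R^n$ by
$$g_i(z)=\mathbf 1\{\langle\operatorname{sgn}z,x_i\rangle\ge0\},\qquad h(z)=g(z)\odot X\operatorname{sgn}z .$$
Almost surely $z_r$ is outside the row space of $X$, so $z_r(t)$ is never zero. As the inputs are centered, the gates in (1) are then $g(z_r(t))$.

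We allow a learning rate $\eta_t$ at step $t$, and put $u_t=-\sum_{s<t}\eta_se_s$. Then
$$\mathsf F(t)=\frac1{\sqrt m}\sum_ra_r\rho(z_r(t))\,h(z_r(t)),\qquad z_r(t)=z_r+\frac{a_r}{\sqrt m}X^\top c_r(t),$$
where
$$c_r(t)=\sum_{s<t}g(z_r(s))\odot(u_{s+1}-u_s).$$
A time $t$ is *lazy* if $\|u_s\|\le U$ and $\|c_r(s)\|\le U$ for all $r$ and all $s\le t$.

### A.2 Basic Facts

Let $z=w-\bar w\mathbf 1$ with $w\sim\mathcal N(0,I_d)$. It is isotropic Gaussian on $\mathbf 1^\perp$, so $\rho(z)$ and $\operatorname{sgn}z$ are independent. Two distinct signs have correlation $\frac2\pi\arcsin\frac{-1}{d-1}\in[-1,0]$. Hence every centered $v$ satisfies
$$\|v\|^2\le\mathbb E\langle\operatorname{sgn}z,v\rangle^2\le2\|v\|^2. \tag{3}$$

For $A\subset[d]$ with $1\le|A|\le2$, let $z^A$ be obtained by deleting the coordinates in $A$ and centering again. It is independent of $(z_k)_{k\in A}$, and
$$z_l=z_l^A-\frac1{d-|A|}\sum_{k\in A}z_k\qquad(l\notin A). \tag{4}$$
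Put $\rho_k=\|z^{\{k\}}\|/\sqrt d$. Then $d\rho_k^2$ is chi-squared with $d-1$ degrees of freedom, and $\rho(z)^2=\rho_k^2+z_k^2/(d-1)$. Consequently
$$0\le\rho(z)-\rho_k\le|z_k|,\qquad\mathbb E|\rho_k-1|\le Cd^{-1/2},\qquad\mathbb E\big[(1+\rho_k)\mathbf 1\{|z_l^{\{k\}}|\le s\}\big]\le Cs. \tag{5}$$
The last bound uses $\mathbb E[\rho_k\mid z_l^{\{k\}}]\le1+|z_l^{\{k\}}|$.

**Lemma A.1.** *Let $Y_i^A=\sum_{l\notin A}x_{il}\operatorname{sgn}z_l^A$ and $G=Xw$. For all $i,j$ and all real $s$,*
$$\big|\Pr[Y_i^A\ge s,\,Y_j^A\ge s]-\Pr[G_i\ge s,\,G_j\ge s]\big|\le C\gamma .$$
*In particular, $\Pr[|Y_i^A|\le\gamma^4]\le C\gamma$.*

*Proof.* The variables $\Delta_l=\operatorname{sgn}z_l^A-\operatorname{sgn}w_l$, $l\notin A$, are exchangeable, and
$$\mathbb E\Delta_l^2=\tfrac4\pi\arccos\sqrt{1-1/(d-|A|)}\le C\gamma^4 .$$
By exchangeability and $|\sum_{l\notin A}x_{il}|\le2\gamma^4$,
$$\mathbb E\Big(\sum_{l\notin A}x_{il}\Delta_l\Big)^2\le C\gamma^4\Big(\sum_{l\notin A}x_{il}^2+\Big(\sum_{l\notin A}x_{il}\Big)^2\Big)\le C\gamma^4 .$$
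So $Y_i^A$ is within $\gamma$ of $\langle x_i,\operatorname{sgn}w\rangle$, except with probability $C\gamma^2$.

The vector $\operatorname{sgn}w$ has independent entries. Bound the indicator of a quadrant above and below by smooth functions with transition width $\gamma$ and third derivatives $O(\gamma^{-3})$. Lindeberg's replacement of $\operatorname{sgn}w$ by $w$ changes their expectations by at most
$$C\gamma^{-3}\sum_l(|x_{il}|+|x_{jl}|)^3\le C\gamma .$$
Each $G_i$ is standard normal, so moving a threshold by $O(\gamma)$ changes the Gaussian probability by $O(\gamma)$. The last claim follows by taking $i=j$ and $s=\pm\gamma$. ∎

**Lemma A.2.** *With probability at least $1-C\Lambda^{-2}$, we have $\|e_0\|\le\Lambda^2$ and $|\langle\phi,e_0\rangle|\ge\Lambda^{-3}$.*

*Proof.* By (3), $\mathbb E\|\mathsf F(0)\|^2\le2n$. Since $\|y\|\le\Lambda^{3/2}$, Markov's inequality gives the first bound.

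The variable $\langle\phi,\mathsf F(0)\rangle$ is a normalized sum of i.i.d. symmetric terms with variance $\varsigma^2=\mathbb E\rho(z)^2\cdot\mathbb E\langle\phi,h(z)\rangle^2$. Almost surely $h(z)-h(-z)=X\operatorname{sgn}z$. So (3) and the definition of $\beta$ give
$$\varsigma^2\ge\tfrac18\|X^\top\phi\|^2\ge\tfrac18\beta^2n .$$
Since $\|h(z)\|\le\sqrt{nd}$, each term has third absolute moment at most $C\sqrt{nd}\,\varsigma^2$. The Berry–Esseen theorem yields
$$\Pr\big[|\langle\phi,e_0\rangle|<\Lambda^{-3}\big]\le C\varsigma^{-1}\big(\Lambda^{-3}+\sqrt{nd/m}\big)\le C\Lambda^{-2}.\qquad∎$$

## B Patterns and the Kernel

### B.1 Sign Patterns

At lazy times, coordinate $k$ has moved by at most $R_k=U\|X_k\|/\sqrt m\le\gamma$. Put $R=\sum_kR_k$. Since $\sum_k\|X_k\|^2=n$,
$$R\le U\sqrt{nd/m},\qquad\sqrt m\sum_k\|X_k\|R_k=Un. \tag{6}$$

Write $\rho_{rk}$ and $Y_{ri}^{\{k\}}$ for the quantities of Appendix A.2 computed from $z_r$. We call the bit $(r,k)$:

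- *loose* if $|z_{rk}|\le R_k$;
- *isolated* if $|z_{rl}^{\{k\}}|>R_l+R_k/(d-1)$ for all $l\ne k$;
- *neutral* if the gate vectors $\big(\mathbf 1\{Y_{ri}^{\{k\}}+x_{ik}\ge0\}\big)_i$ and $\big(\mathbf 1\{Y_{ri}^{\{k\}}-x_{ik}\ge0\}\big)_i$ agree;
- *pivotal* if it is loose, isolated and not neutral.

For a neutral bit, let $\alpha_{rk}$ be the entrywise product of the common gate vector with $X_k$. Otherwise let $\alpha_{rk}=0$.

Only loose bits can flip at lazy times. By (4), a loose isolated bit is the only loose bit of its neuron, and the other signs of that neuron equal those of $z_r^{\{k\}}$.

Isolation, neutrality, $\rho_{rk}$ and $\alpha_{rk}$ are functions of $z_r^{\{k\}}$, so they are independent of $z_{rk}$. A bit is loose with probability at most $CR_k$. By Lemma A.1, it fails to be neutral with probability at most $Cn\gamma$.

### B.2 Decomposing the Output

Define
$$\begin{aligned}
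\Sigma(u)&=\frac1{\sqrt m}\sum_ra_r\Big[\rho\Big(z_r+\frac{a_r}{\sqrt m}X^\top(g(z_r)\odot u)\Big)-\rho(z_r)\Big]h(z_r),\\
\Phi_k(u)&=\frac1{\sqrt m}\sum_ra_r\rho_{rk}\Big[\operatorname{sgn}\Big(z_{rk}+\frac{a_r}{\sqrt m}\langle\alpha_{rk},u\rangle\Big)-\operatorname{sgn}z_{rk}\Big]\alpha_{rk},\\
\Psi_t&=\frac1{\sqrt m}\sum_{(r,k)\text{ pivotal}}a_r\rho(z_r)\big[h(z_r(t))-h(z_r)\big].
\end{aligned}$$
Let $\Phi=\sum_k\Phi_k$ and $\Gamma=\Sigma+\Phi$. Note that $\Gamma(0)=0$.

**Lemma B.1.** *With probability at least $1-C\Lambda^{-2}$ over the initialization, the following hold for all labels and all learning rate sequences.*

- *Part 1. At lazy times, $\|\mathsf F(t)-\mathsf F(0)-\Gamma(u_t)-\Psi_t\|\le\nu$.*
- *Part 2. At lazy times, $\|\Psi_t\|\le C\Lambda^{-14}$.*
- *Part 3. If $\|u\|,\|v\|\le U$, then $\|\Gamma(u)-\Gamma(v)-K(u-v)\|\le\Lambda^{-22}\|u-v\|+\nu$.*

*In particular, at lazy times,*
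$$\|e_t-e_0-Ku_t\|\le\Lambda^{-13}. \tag{7}$$

**Proof of Part 1.** Write $\mathsf F(t)-\mathsf F(0)=E_1+E_2$, where
$$E_1=\frac1{\sqrt m}\sum_ra_r[\rho(z_r(t))-\rho(z_r)]\,h(z_r(t)),\qquad E_2=\frac1{\sqrt m}\sum_ra_r\rho(z_r)\,[h(z_r(t))-h(z_r)] .$$

A neuron with no loose bit has $c_r(t)=g(z_r)\odot u_t$, so it contributes equally to $E_1$ and $\Sigma(u_t)$. Any other neuron contributes at most $Un/m$ in norm to each. This is because $\rho$ is $d^{-1/2}$-Lipschitz, $\|X\|_{\rm op}\le\sqrt n$ and $\|h\|\le\sqrt{nd}$. So $\|E_1-\Sigma(u_t)\|$ is at most $2Un/m$ times the number of loose bits. This bound has mean at most $CUnR$.

For $E_2-\Phi(u_t)-\Psi_t$, only neurons with a loose bit matter. There are three cases.

- The neuron has a pivotal bit. Its contribution is zero.
- It has a loose, isolated, neutral bit $k$. Its gates are constant, so $z_{rk}(t)=z_{rk}+a_r\langle\alpha_{rk},u_t\rangle/\sqrt m$. Its terms in $E_2$ and $\Phi$ differ only in having $\rho(z_r)$ or $\rho_{rk}$. By (5), it contributes at most $2R_k\|X_k\|/\sqrt m$.
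- None of its loose bits is isolated. Each loose bit $k$ contributes at most $4(1+\rho_{rk})\|X_k\|/\sqrt m$.

A union bound over $l$ in (5) gives $\mathbb E[(1+\rho_{rk})\mathbf 1\{\text{not isolated}\}]\le CR$. By independence and (6), the sum of these bounds has mean at most
$$C\sqrt m\sum_k\|X_k\|R_k(R_k+R)\le CUnR\le\Lambda^{16}\sqrt{d/m}.$$
All the bounds depend only on the initialization, so Markov's inequality proves Part 1.

**Proof of Part 2.** We have $\|\Psi_t\|\le2m^{-1/2}\sum_{(r,k)\text{ pivotal}}(1+\rho_{rk})\|X_k\|$. By (5), $\mathbb E[(1+\rho_{rk})\mathbf 1\{\text{not neutral}\}]\le Cn\gamma$. So by (6) the bound has mean at most $CUn^2\gamma\le C\Lambda^{-16}$. Apply Markov's inequality.

**Proof of Part 3.** The map $\Sigma$ has Lipschitz constant at most $\sqrt{n/d}\cdot\frac1m\sum_r\|h(z_r)\|$. By (3) and Markov's inequality, this is at most $\gamma$ with probability $1-\Lambda^{-2}$.

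*The mean of $\Phi$.* Let $\varphi$ be the density of $z_{rk}\sim\mathcal N(0,1-1/d)$. For $a=\pm1$,
$$\mathbb E\big[a\big(\operatorname{sgn}(z_{rk}+as)-\operatorname{sgn}z_{rk}\big)\big]=2\int_0^s\varphi .$$
So $\mathbb E\Phi$ has Jacobian
$$\sum_k\mathbb E\big[2\varphi(\langle\alpha_{1k},u\rangle/\sqrt m)\,\rho_{1k}\,\alpha_{1k}\alpha_{1k}^\top\big].$$
For $\|u\|\le U$, the factor $2\varphi(\cdot)$ equals $\sqrt{2/\pi}+O(\gamma)$. A neutral bit has gates $\mathbf 1\{Y_{1i}^{\{k\}}\ge0\}$. By (5) and Lemma A.1, the $(i,j)$ entry of the Jacobian is therefore
$$\sum_kx_{ik}x_{jk}\Big(\sqrt{2/\pi}\,\Pr[G_i\ge0,G_j\ge0]+O(n\gamma)\Big)=K_{ij}+O(n\gamma).$$
So the Jacobian is within $Cn^2\gamma\le C\Lambda^{-23}$ of $K$ in operator norm.

*Fluctuations on a net.* Take a net of the ball with mesh $m^{-1/2}$ and at most $m^n$ points. Let $\ell=5n\log m$, and fix $k$, $i$ and net points $u,v$. Then
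$$(\Phi_k(u)-\Phi_k(v))_i=\frac{2x_{ik}}{\sqrt m}\sum_rZ_r,\qquad|Z_r|\le\rho_{rk}\mathbf 1\{z_{rk}\in I_r\}.$$
Here the $Z_r$ are i.i.d., and $I_r$ is an interval determined by $(a_r,z_r^{\{k\}})$ of length at most $\iota=\|X_k\|\|u-v\|/\sqrt m$. Hence $\mathbb E|Z_r|^j\le\iota\,C^jj!$ for all $j\ge1$. Bernstein's inequality gives, with probability $1-2e^{-\ell}$,
$$\Big|\sum_r(Z_r-\mathbb EZ_r)\Big|\le C\big(\sqrt{m\iota\ell}+\ell\big)\le C(\gamma m\iota+\ell/\gamma).$$
Take a union bound, then the Euclidean norm over $i$, then the sum over $k$. With probability $1-1/m$, every increment of $\Phi$ on the net differs from its mean by at most
$$Cn\gamma\|u-v\|+C\gamma^{-1}\ell\sqrt{nd/m}.$$

*Points off the net.* If $u'$ is within $m^{-1/2}$ of a net point $u$, then
$$\|\Phi_k(u')-\Phi_k(u)\|\le\frac{2\|X_k\|}{\sqrt m}\sum_r\rho_{rk}\mathbf 1\Big\{\Big|z_{rk}+\frac{a_r}{\sqrt m}\langle\alpha_{rk},u\rangle\Big|\le\frac1m\Big\},$$
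since $\|X_k\|\le1$. Apply the same Bernstein bound with $\iota=2/m$. With probability $1-1/m$, the sum over $r$ is at most $C\ell$ for all $k$ and $u$. Also $\|K(u'-u)\|\le n/\sqrt m$.

In total, the relative error is at most $C\Lambda^{-23}$, and the additive error is at most $C\Lambda^{26.5}\sqrt{d/m}\log m\le\nu$. This proves Part 3. Combining the three parts with $v=0$ gives (7). ∎

## C Training Dynamics

In Appendices C and D we take $\eta=(2-\theta)/\lambda_1$ and work on the events of Lemmas A.2 and B.1. The remaining argument is deterministic.

### C.1 Oscillation of the Signal

Since $0.39\le K_{11}\le\lambda_1\le n$, we have $1/\Lambda\le\eta\le6$. The matrix $M=I-\eta K$ has eigenvalue $-q$ on $\phi$. By Definition 3.1, its other eigenvalues have absolute value at most $1-\Lambda^{-2}$. Thus $\|M\|_{\rm op}=q$.

Put $u^*=-K^{-1}e_0$ and $b=\langle\phi,e_0\rangle/\lambda_1$. Then $\|u^*\|\le\Lambda^3$ and $|b|\ge\Lambda^{-4}$. We also use $q^{2\tau}\ge1/10$.

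**Lemma C.1.** *Let $t$ be lazy.*

- *Part 1. $\|u_t-u^*+M^tu^*\|\le6\Lambda^{-10}$.*
- *Part 2. If $t\ge\tau$, then $\|u_t-u^*-(-q)^tb\phi\|\le\Lambda^{-5}|b|$.*
- *Part 3. Let $\|\alpha\|\le1$ and $|\langle\alpha,\phi\rangle|\ge1/\Lambda$. If $\tau\le t'<2\tau$ and $t\ge t'+2$, then $\langle\alpha,u_t\rangle$ lies between $\langle\alpha,u_{t'}\rangle$ and $\langle\alpha,u_{t'+1}\rangle$.*

*Proof.* By (7), $u_{s+1}-u^*$ is within $6\Lambda^{-13}$ of $M(u_s-u^*)$ for all $s\le t$. Summing a geometric series gives Part 1.

For $t\ge\tau$, the component of $M^tu^*$ orthogonal to $\phi$ has norm at most $e^{-\Lambda}\Lambda^3$. This gives Part 2.

For Part 3, the number $\langle\alpha,u_s-u^*\rangle$ is within $\Lambda^{-5}|b|$ of $(-q)^sb\langle\alpha,\phi\rangle$ for $s\in\{t',t'+1,t\}$. These main terms have opposite signs at $t'$ and $t'+1$. In absolute value, both exceed the main term at $t$ by at least
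$$\theta q^{2\tau}|b|/\Lambda\ge\Lambda^{-4}|b|/10>2\Lambda^{-5}|b|.\qquad∎$$

### C.2 Freezing

**Lemma C.2.** *Let $T\ge2\tau$ be lazy.*

- *Part 1. Every pivotal bit has constant sign on $[2\tau,T]$. Hence $\Psi_t$ is constant there.*
- *Part 2. If the inputs are aligned, then $g(z_r(t))$ is constant on $[2\tau,T]$ for every $r$.*

*Proof.* Put $J=\lceil200\Lambda\rceil$, so that $2J(n+1)+3\le\tau$. By Lemma C.1, for $\tau\le t<T$,
$$\|u_{t+1}-u_t+(1+q)(-q)^tb\phi\|\le2\Lambda^{-5}|b|,\qquad\|u_{t+1}-u_t\|\le3|b|. \tag{8}$$

**Proof of Part 1.** Fix a pivotal bit $(r,k)$. Let $g^+\ne g^-$ be the gates of its neuron for the two values of the bit. Put
$$\zeta_t=\frac{\sqrt m\,z_{rk}(t)}{\|X_k\|},\qquad\alpha^\pm=\frac{a_r\,g^\pm\odot X_k}{\|X_k\|},\qquad\chi^\pm=\langle\alpha^\pm,\phi\rangle .$$
Then $\zeta_{t+1}-\zeta_t=\langle\alpha^{\operatorname{sgn}\zeta_t},u_{t+1}-u_t\rangle$.

By the definition of $\beta$, for each sign either $\alpha^\pm=0$ or $|\chi^\pm|\ge1/\Lambda$. Moreover, whenever $g_i^+\ne g_i^-$ we have $(g_i^+-g_i^-)x_{ik}=|x_{ik}|>0$. So the definition of $\beta$ also gives $|\chi^+-\chi^-|\ge1/\Lambda$.

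Suppose the sign of $\zeta_t$ changes at every step between $\tau$ and $\tau+2J$. By (8), both $|\zeta_\tau|$ and $|\zeta_{\tau+2J}|$ are at most $3|b|$. Let $s=\operatorname{sgn}\zeta_\tau$. For $0\le j<J$, the two steps starting at $\tau+2j$ move $\zeta$ by
$$-(1+q)(-q)^{\tau+2j}\,b\,(\chi^{s}-q\chi^{-s}),$$
up to an error of $4\Lambda^{-5}|b|$. These main terms all have the same sign, and $|\chi^s-q\chi^{-s}|\ge1/\Lambda-\theta\ge1/(2\Lambda)$. Hence
$$|\zeta_{\tau+2J}-\zeta_\tau|\ge J|b|\Big(\frac1{20\Lambda}-4\Lambda^{-5}\Big)>6|b|,$$
a contradiction.

So $\zeta_{t'}$ and $\zeta_{t'+1}$ have the same sign $s'$ for some $t'\in[\tau,2\tau)$. We show by induction that this sign persists up to time $T$. If it has persisted up to time $t-1$, then $\zeta_t=\zeta_{t'}+\langle\alpha^{s'},u_t-u_{t'}\rangle$. If $\alpha^{s'}=0$, this equals $\zeta_{t'}$. Otherwise it lies between $\zeta_{t'}$ and $\zeta_{t'+1}$, by Part 3 of Lemma C.1. In both cases $\zeta_t$ has sign $s'$.

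**Proof of Part 2.** Let $\sigma_k$ be the common sign of the entries of $X_k$. Write $z\preceq z'$ if $\sigma_kz_k\le\sigma_kz_k'$ for all $k$. The gate vector $g(z)$ is nondecreasing in this order, and $X^\top p\succeq0$ whenever $p\ge0$.

Choose $\phi$ positive. Taking $S=\{i\}$ in the definition of $\beta$ gives
$$\phi_i\ge\phi_i|x_{ik}|/\|X_k\|\ge1/\Lambda. \tag{9}$$
So Part 3 of Lemma C.1 applies to every coordinate of $u_t$.

Fix $r$, and abbreviate $z(t)=z_r(t)$ and $g(t)=g(z(t))$. Let $p_t$ be the entrywise absolute value of $u_{t+1}-u_t$. For $\tau\le t<2\tau$, (8) and (9) show that $a_r(u_{t+1}-u_t)=\pm p_t$ with alternating sign, and that $p_t\ge|b|\phi/10$. Lemma C.1 gives $p_{t+1}\le p_t$ for $\tau\le t\le2\tau-2$.

Call $t\in[\tau,2\tau-2]$ *descending* if the sign is negative. At such a time $z(t+1)\preceq z(t)$, so $g(t+1)\le g(t)$. Therefore
$$z(t)-z(t+2)=m^{-1/2}X^\top\big(g(t)\odot p_t-g(t+1)\odot p_{t+1}\big)\succeq0 .$$
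If in addition $g_i(t+1)\ne g_i(t)$ for some $i$, then by (9), for every $k$,
$$\sigma_k\big(z_k(t)-z_k(t+2)\big)\ge\frac{|x_{ik}|\,p_{t,i}}{\sqrt m}\ge\frac{|b|\,\|X_k\|}{10\Lambda\sqrt m}.$$
On the other hand, one step moves coordinate $k$ by at most $3|b|\|X_k\|/\sqrt m$.

Suppose the gates change at each of $J$ consecutive descending times, starting at $t$. The last two bounds give $z(t+2J)\preceq z(t+1)$. So $g(t+2J)\le g(t+1)$, and $g(t+2J)$ has strictly fewer ones than $g(t)$. This cannot happen $n+1$ times in a row. Hence some descending $t'$ has $g(t'+1)=g(t')$.

Now suppose the gates have stayed equal to $g(t')$ up to time $t-1$, where $t'+2\le t\le T$. Then
$$z(t)=z(t')+a_rm^{-1/2}X^\top\big(g(t')\odot(u_t-u_{t'})\big).$$
Each coordinate of $u_t$ lies between those of $u_{t'}$ and $u_{t'+1}$. So $z(t'+1)\preceq z(t)\preceq z(t')$, and monotonicity gives $g(t)=g(t')$. Induction completes the proof. ∎

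## D Inductions

We now prove Theorem 4.3.

**Induction for the loss.** Let $t$ be lazy. By (7) and Part 1 of Lemma C.1, $\|e_t-M^te_0\|\le\Lambda^{-8}$. Since $\|e_0\|\ge\Lambda^{-3}$, this gives $\|e_t\|\le2\|e_0\|$.

If $t\ge2\tau$ and $t+1$ is lazy, then $\Psi_{t+1}=\Psi_t$ by Lemma C.2. Recall that $u_{t+1}-u_t=-\eta e_t$. Parts 1 and 3 of Lemma B.1 give
$$\|e_{t+1}\|\le\|Me_t\|+6\Lambda^{-22}\|e_t\|+3\nu\le(1-\theta/2)\|e_t\|+3\nu .$$
Since $(1-\theta/2)^{-2\tau}\le3$, every lazy $t$ satisfies
$$\|e_t\|\le6(1-\theta/2)^t\|e_0\|+6\nu/\theta. \tag{10}$$
Squaring gives $\mathsf L(t)\le72e^{-\theta t}\mathsf L(0)+36\Lambda^6\nu^2$, which implies (2). It remains to show that the times in the theorem are lazy.

**Induction for the weights.** Time $0$ is lazy. Suppose $t$ is lazy and $t+1\le m^{1/6}$. By (10) and $\nu m^{1/6}\le1$, both $\|u_{t+1}\|$ and $\|c_r(t+1)\|$ are at most
$$\eta\sum_{s\le t}\|e_s\|\le72\Lambda^5+36\Lambda^3\le U .$$
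So every $t\le m^{1/6}$ is lazy. In particular, $2\tau$ is lazy and $\|c_r(2\tau)\|\le C\Lambda^5$.

Finally, let the inputs be aligned and let $t\ge2\tau$ be lazy. Lemma C.1 and (10) give $\|u_{t+1}\|\le\|u_t\|+\eta\|e_t\|\le C\Lambda^3$. By Part 2 of Lemma C.2,
$$c_r(t+1)=c_r(2\tau)+g(z_r(2\tau))\odot(u_{t+1}-u_{2\tau}),$$
which has norm at most $C\Lambda^5\le U$. So all times are lazy.

The total failure probability is at most $C\Lambda^{-2}\le1/\Lambda$. ∎

## E Encoding

**Lemma E.1.** *Suppose that:*

- *$\langle x_i,x_j\rangle\ge1/9$ for all $i,j$;*
- *$\|x_i-x_j\|\ge\Delta'$ for $i\ne j$, where $\Delta'\in(0,1]$;*
- *each nonzero column of $X$ has entries of one sign, within a factor $9$ of each other.*

*Then $\lambda_n\ge c\Delta'/\sqrt{\log2n}$, $\ \lambda_1-\lambda_2\ge c$ and $\beta\ge c/n$.*

*Proof.* The first bound is a standard argument with entrywise powers; compare [OS20]. Let $B=XX^\top$. The Taylor series of $\arcsin$ gives
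$$K=\sqrt{2/\pi}\Big(\tfrac14B+\sum_{l\ge1}b_lB^{\odot2l}\Big),\qquad b_l\ge cl^{-3/2},$$
and every term is positive semidefinite. For $l\ge\log(2n)/\Delta'^2$, the off-diagonal entries of $B^{\odot2l}$ are at most $1/(2n)$, so $B^{\odot2l}\succeq I/2$. Summing over these $l$ gives the bound on $\lambda_n$.

All entries of $K$ lie in $[c,1]$. So the entries of the positive eigenvector $\phi=K\phi/\lambda_1$ are within a constant factor of each other. Hence $\beta\ge\min_i\phi_i/(9\sqrt n)\ge c/n$.

Let $v\perp\phi$ be a unit vector with positive and negative parts $v_\pm$. Then $\|v_+\|_1$ and $\|v_-\|_1$ are comparable and sum to at least $1$. So
$$v^\top Kv=|v|^\top K|v|-4v_+^\top Kv_-\le\lambda_1-c.\qquad∎$$

**Proof of Corollary 4.4.** The encoded inputs are centered and aligned, with entries at most $\Lambda^{-100}$ in absolute value. Since $v_i\in[1,3]^{d_0+1}$, the first and third conditions of Lemma E.1 hold.

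The line through $v_i$ and $v_j$ has distance at least $3$ from the origin. Hence
$$\|x_i-x_j\|\ge\sin\angle(v_i,v_j)\ge\frac{3\|v_i-v_j\|}{\|v_i\|\|v_j\|}\ge\frac{\Delta}{6d_0}.$$
Lemma E.1 now gives $\Lambda$-regularity, and Theorem 4.3 applies. ∎

## F Lower Bound

We prove Theorem 5.2. Here $K=\lambda_1=(2\pi)^{-1/2}$, $\beta=1$ and $R_k=U/\sqrt{md}$. We work on the events of Lemmas A.2 and B.1. Then $u^*=-e_0/\lambda_1$ satisfies $\Lambda^{-3}\le|u^*|\le3\Lambda^2$.

**Step 1: the signal keeps one sign.** We show by induction that $t$ is lazy and $|u_t-u^*|\le|u^*|$. The bound on $\eta_t$ gives
$$1-|1-\eta_t\lambda_1|\ge\min\{\eta_t\lambda_1,\theta\}\ge\eta_t\theta/6 .$$
So by (7),
$$|u_{t+1}-u^*|\le(1-\eta_t\theta/6)|u^*|+\eta_t\Lambda^{-13}\le|u^*| .$$
A neuron whose only gate is closed never moves again. So $c_r(t+1)$ is one of $u_0,\dots,u_{t+1}$, and $t+1$ is lazy. In particular, all $u_t$ lie between $0$ and $2u^*$.

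**Step 2: a small family contains all outputs.** For $|u|\le U$, put $z_r[u]=z_r+a_rux/\sqrt m$ and
$$\psi_r(u)=\langle\operatorname{sgn}z_r[u],x\rangle,\qquad f_r(u)=\frac{a_r}{\sqrt m}\,\rho(z_r[u])\,\mathsf{ReLU}(\psi_r(u)).$$
Each $\psi_r$ is monotone and takes values in $(2/\sqrt d)\mathbb Z$. With $\mathcal D_t=\{r:\psi_r(u_s)<0\text{ for some }s\le t\}$, we have
$$\mathsf F(t)=\sum_{r\notin\mathcal D_t}f_r(u_t).$$

Call $r$ *critical* if $\psi_r$ takes both a positive and a negative value on $[-U,U]$. Let $P$ be the number of critical neurons. A noncritical member of $\mathcal D_t$ has $f_r\equiv0$, so it can be put back into the sum.

By Step 1 and monotonicity, the critical members of $\mathcal D_t$ form a set
$$\mathcal D=\{r\text{ critical}:\min(\psi_r(0),\psi_r(u))<0\}$$
for some $u\in[-U,U]$. These sets are nested as $u$ moves away from zero in either direction, so there are at most $2(P+1)$ of them. Thus every $\mathsf F(t)$ lies in the range of one of at most $2(P+1)$ functions $\sum_{r\notin\mathcal D}f_r$ on $[-U,U]$. This family depends only on the initialization.

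**Step 3: the ranges are small.** Let $N_0$ be the number of loose bits. Let $V=\sum_r\int_{-U}^U|f_r'(u)|\,du$, with derivatives taken between jumps. Each function in the family has at most $N_0$ jumps, and its total variation between jumps is at most $V$. So the set of points within $\epsilon_0=d^{-3/2}m^{-1/2}$ of one of the ranges has measure at most
$$2(P+1)\big(V+2\epsilon_0(2N_0+1)\big). \tag{11}$$

First, $\mathbb EN_0\le CU\sqrt{md}$.

Second,
$$|f_r'(u)|\le\frac1{m\sqrt d}\cdot\frac{|\langle z_r[u],x\rangle|}{\|z_r[u]\|}\cdot|\psi_r(u)| .$$
We have $\mathbb E[\langle z,x\rangle^2/\|z\|^2]=1/(d-1)$. Bounded convergence, Cauchy–Schwarz and (3) then give $\limsup_{m\to\infty}\mathbb EV\le CU/d$.

Third, a critical neuron has at least two loose bits, since one flip changes $\psi_r$ by only $2/\sqrt d$. A given pair $A$ is loose with probability at most $CU^2/(md)$, independently of $z_r^A$.

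Suppose $A$ is loose and all coordinates of $z_r^A$ exceed $2U/\sqrt{md}$ in absolute value. The latter has probability $1-o(1)$ as $m\to\infty$. By (4), no other bit is loose, and $\psi_r$ takes values only in $Y_{r1}^A+\{0,\pm2/\sqrt d\}$. As $Y_{r1}^A\in(2/\sqrt d)\mathbb Z$, criticality forces $Y_{r1}^A=0$. This has probability at most $C\gamma$ by Lemma A.1. Summing over pairs and neurons gives $\mathbb EP\le CU^2d\gamma$ for large $m$.

Apply Markov's inequality to $P$, $V$ and $N_0$. With probability at least $0.97$, the measure (11) is at most
$$C\cdot U^2d\gamma\cdot U/d=C\Lambda^{-4}.$$
The label is independent of the initialization. So with probability at least $0.97-C\Lambda^{-2}\ge0.9$, we have $|\mathsf F(t)-y|\ge\epsilon_0$ for every $t$ and every admissible sequence of learning rates. Hence $\mathsf L(t)\ge1/(2d^3m)$. ∎

## References

- [BLC13] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
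- [CBD15] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS 2015.
- [CKL+21] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.
- [DSY24] M. Daliri, Z. Song, C. Yang. Unlocking the theory behind scaling 1-bit neural networks. arXiv:2411.01663.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.
- [Eam-a] A. Eamaz. Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.
- [Eam-b] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.
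- [JXY25] H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.
- [MWM+24] S. Ma et al. The era of 1-bit LLMs: All large language models are in 1.58 bits. arXiv:2402.17764.
- [NFBB22] M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML 2022.
- [OS20] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
- [WMD+23] H. Wang et al. BitNet: Scaling 1-bit transformers for large language models. arXiv:2310.11453.
- [YGRC21] M. Yayla, M. Günzel, B. Ramosaj, J.-J. Chen. Universal approximation theorems of fully connected binarized neural networks. arXiv:2102.02631.
- [ZYW22] K. Zhang, M. Yin, Y.-X. Wang. Why quantization improves generalization: NTK of binary weight neural networks. arXiv:2206.05916.
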